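# On the Exact Condition for Auto-Encoder Signal Recovery with an Arbitrary Dictionary

Claude

*Autonomous unpublished manuscript*

## Abstract

An auto-encoder can recover the sparse signal behind its input only if the data determine that signal robustly. Existing guarantees of this kind assume that the dictionary is incoherent, random, or a restricted isometry. We find the exact condition for an arbitrary dictionary. For sparse signals with continuous amplitudes, robust recovery is possible up to precisely the sparsity at which it would be possible *if the support were revealed*. This is the point where random sub-dictionaries acquire a positive fraction of vanishing singular values. The result follows from an inequality that holds for every matrix, in every dimension, and for every noise distribution. When the sub-dictionaries have a spectral gap, we further show that under weak Gaussian noise the optimal error equals the known-support error to first order. As a consequence, every dictionary $W\in\mathbb R^{m\times n}$ with unit rows and vanishing coherence allows recovery at all activation probabilities $p<1/\|W\|^2$. If it also whitens the data, it allows recovery up to the information-theoretic limit $p<n/m$.

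## 1 Introduction

Compressed sensing and auto-encoders (AEs) both describe a data vector $x$ through a sparse code $h$ and a dictionary $W$. Arpit et al. (2016) proposed to judge an AE by whether its encoder returns the code that generated the data, and asked which properties of $W$ make this possible. They bounded the error of a one-layer encoder and found the bound favourable when the rows of $W$ are incoherent and of unit length. These conditions are sufficient for very sparse signals. They do not tell us how many active units a given dictionary can support, or what happens for a coherent dictionary.

We answer these questions with no restriction on the encoder. Our main result is that *not knowing the support does not move the recovery threshold of any dictionary* (Theorems 1 and 2). Under a spectral gap it does not change the leading term of the error either (Theorems 3 and 4). Wu and Verdú (2012) proved such statements for Gaussian random matrices. Our proof uses no randomness in $W$, so it also shows that explicit dictionaries, including all equiangular tight frames of bounded redundancy, reach the information-theoretic limit (Theorem 5).

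## 2 Known-Support Perspective

Suppose that $x=W^Th+e$ and that the encoder is told the support $S$ of $h$. Recovery is then a least squares problem, governed by the singular values of the rows of $W$ indexed by $S$. No encoder that sees only $x$ can do better than the best such *oracle*.

Without $S$, the encoder must also rule out every competing signal $h'$ with a different support $S'$. The usual approach requires the rows in $S\cup S'$ to be well conditioned. This is a much stronger demand. The set $S\cup S'$ can be twice as large as $S$, and it is not a typical random set, because $S'$ is selected to fit the data. For random $W$ one can take a union bound over $S'$, but a fixed $W$ offers no probability to pay for it.

In the absence of noise there is a classical way out: a generic point of one subspace lies in another only if the first is contained in the second. This argument gives no error bound that is uniform in the dimension. So we ask: *for which dictionaries does recovery survive a fixed, small amount of noise per coordinate as the dimension grows, and how much is lost relative to the oracle?*

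## 3 Data Generation Process

The data are generated as
$$x=W^Th+e,\qquad W\in\mathbb R^{m\times n},\quad n\le m .$$
A known decoding bias can be subtracted from $x$, so we omit it. The noise $e$ may depend on $h$.

**Assumption 1** (Bounded sparse signal with continuous amplitudes). There are $\rho\in(0,1/2]$ and $F\ge1$ for which the random vector $h\in[-1,1]^m$ has the following property. For each $j$, conditionally on the other coordinates, $h_j=0$ with probability at least $\rho$. Conditionally also on $h_j\ne0$, it has a density bounded by $F$.

This includes the bounded independent non-negative sparse (BINS) signals of Arpit et al. with bounded amplitude densities, after rescaling. It also allows signs, unequal activation probabilities and dependence between units. We write $h\sim\mathrm{BINS}(p,f)$ when the coordinates are i.i.d., nonzero with probability $p\in(0,1)$, and the nonzero values have a bounded density $f$ on $(0,1]$. In that case any sufficiently small $\rho$ is admissible.

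Let $G=WW^T$, and let $G_V$ be its principal submatrix on $V\subseteq[m]$. We count the weak directions of a sub-dictionary by
$$d_\lambda(V)=\#\{\text{eigenvalues of }G_V\text{ smaller than }\lambda\}.$$
Let $\Xi$ contain each index with probability $\rho$, independently of everything else. The *defect* of $W$ is
$$\beta_\lambda=\tfrac1m\,\mathbb E\,d_\lambda(S\cup\Xi).$$
It describes an oracle that is given the support together with a few random extra indices.

## 4 Signal Recovery Analysis

**Definition 1.** An encoder is any measurable map $\hat h:\mathbb R^n\to\mathbb R^m$, and $\operatorname{mmse}(h\mid x)=\min_{\hat h}\mathbb E\|\hat h(x)-h\|^2$. The **recovery risk** $R(W,\varepsilon)$ is the supremum of $\operatorname{mmse}(h\mid x)/m$ over all conditional laws of $e$ given $h$ with $\mathbb E\|e\|^2\le\varepsilon m$.

**Remark 1.** The encoder need not know the noise law. For every $\varepsilon>0$, a single encoder has error at most $mR(W,9\varepsilon)$ under all these laws.

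All proofs are in the appendix.

### 4.1 Recovery with an Arbitrary Dictionary

**Theorem 1** (Reconstruction Implies Recovery). *Let $h$ satisfy Assumption 1. Let $h'$ have the same law as $h$ and depend on it in any way, and let $S,S'$ be their supports. For any $W$ and any $\lambda>0$, put $\varepsilon=\frac1m\mathbb E\|W^T(h-h')\|^2$. Then*
$$\tfrac1m\mathbb E\|h-h'\|^2+\tfrac1m\mathbb E|S\triangle S'|\le C\big[(\varepsilon/\lambda)^{1/3}+\beta_\lambda\big],$$
*where $C$ depends only on $\rho$ and $F$. Moreover, $R(W,\varepsilon)\le C[(\varepsilon/\lambda)^{1/3}+\beta_\lambda]$ for every $\varepsilon>0$.*

**Analysis.** The constant does not involve the size, norm or coherence of $W$. In AE terms, suppose the decoder has a small defect. Then any code that has the right distribution and reconstructs the clean data must be close to the true code.

The proof hides the competitor's extra indices $S'\setminus S$ among the random indices $\Xi$. This costs only a constant amount of relative entropy per index, wherever the indices lie. A fixed fraction of them belong to $\Xi$ already, so the competitor gains strictly fewer than $|S'\setminus S|$ weak directions. Yet it must cancel $|S\setminus S'|$ continuous amplitudes, and by symmetry these two counts have the same mean. At a fine enough precision, it has too few parameters to do so.

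Now consider any sequence of dictionaries with $m\to\infty$. Let $S_p$ contain each index independently with probability $p$, and define
$$\nu(p,\lambda)=\limsup_{m\to\infty}\tfrac1m\mathbb E\,d_\lambda(S_p),\qquad p^*=\sup\Big\{p\in[0,1]:\lim_{\lambda\downarrow0}\nu(p,\lambda)=0\Big\}.$$

**Theorem 2** (Exact Recovery Threshold). *Let $h\sim\mathrm{BINS}(p,f)$.*

1. *If $p<p^*$, then $\lim_{\varepsilon\downarrow0}\limsup_m R(W,\varepsilon)=0$.*
2. *If $p>p^*$, there is $c>0$ such that $\limsup_m\operatorname{mmse}(h\mid x,S)/m\ge c$ for independent noise $e\sim N(0,\sigma^2I)$, for every $\sigma>0$.*

> Every dictionary has a sharp threshold $p^*$ for robust recovery. It is determined by the singular values of random sub-dictionaries. It is the same for known and unknown supports, for Gaussian and worst-case noise, and for all bounded amplitude densities.

### 4.2 Recovery under a Spectral Gap

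When the norm of $W$ is controlled, the exponent $1/3$ improves to almost $1$.

**Theorem 3** (Nearly Lipschitz Recovery). *In the setting of Theorem 1, suppose that $\|W\|^2\le L\lambda$, and let $\eta\in(0,1)$. Then*
$$\tfrac1m\mathbb E\|h-h'\|^2\le C\big[(\varepsilon/\lambda)^{1-\eta}+\beta_\lambda\big],$$
*where $C$ depends only on $\rho,F,L,\eta$. The same bound holds for $R(W,\varepsilon)$.*

Call a sequence of dictionaries **gapped at $p$** if $\sup_m\|W\|<\infty$ and $\nu(p',\lambda)=0$ for some $p'>p$ and $\lambda>0$. This allows $o(m)$ arbitrarily small singular values.

**Theorem 4** (Oracle Error without the Support). *Let $h\sim\mathrm{BINS}(p,f)$, let $e\sim N(0,\sigma^2I)$ be independent of $h$, and let the dictionaries be gapped at $p$ with parameter $\lambda$. Put*
$$\tau_m=\frac1m\,\mathbb E\sum_i\frac1{\max(\mu_i,\lambda)},$$
*where the $\mu_i$ are the eigenvalues of $G_S$. Then*
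$$\lim_{\sigma\downarrow0}\ \limsup_{m\to\infty}\left|\frac{\operatorname{mmse}(h\mid x)}{m\sigma^2}-\tau_m\right|=0,$$
*and the same holds for $\operatorname{mmse}(h\mid x,S)$.*

**Analysis.** The dimension tends to infinity first, so a positive fraction of the support may be misidentified at every fixed $\sigma$. The theorem says that these mistakes contribute only $o(\sigma^2)$ per coordinate.

> Under a spectral gap, the noise sensitivity of a dictionary is exactly that of least squares on the true support.

### 4.3 Properties of Incoherent Dictionaries

Since $d_\lambda(S)\ge|S|-n$, every sequence with $n/m\to\delta$ has $p^*\le\delta$. The conditions of Arpit et al. suffice to reach this limit.

**Theorem 5** (Incoherent Dictionaries). *Suppose that the rows $W_j$ have unit length, that $\max_{i\ne j}|W_i^TW_j|\to0$, and that $\|W\|^2\le L$.*

1. *The threshold satisfies $p^*\ge1/L$.*
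2. *If the nonzero singular values of $W$ are bounded away from zero, the sequence is gapped at every $p<1/L$.*
3. *If $W^TW=\frac mnI$ and $n/m\to\delta\in(0,1)$, then $p^*=\delta$. For every $p<\delta$ the sequence is gapped, and*
$$\tau_m\to\frac{\delta\,p(1-p)}{\delta-p}.$$

**Analysis.** The coherence may tend to zero arbitrarily slowly. The condition $W^TW=\frac mnI$ says that the clean data are white, and it minimizes $\|W\|$ among dictionaries with unit rows. It holds for every equiangular tight frame. The threshold $p^*$ is unchanged by linear maps of the data, or rescalings of the rows, that are uniformly bounded with uniformly bounded inverses.

> Unit rows, vanishing coherence and white data allow robust recovery of $(1-\gamma)n$ active units from $n$ measurements, for every fixed $\gamma>0$, with the oracle's error to first order.

### 4.4 Connections with existing work

**Auto-encoders.** Arpit et al. (2016), Garg et al. (2026) and Ivanitskiy et al. (2026) study recovery by one linear layer and a pointwise nonlinearity. Our thresholds concern the dictionary itself, and so they limit encoders of every depth.

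**Generic uniqueness.** The noiseless subspace argument of Section 2 appears in Candès and Romberg (2006) and Tropp (2008). Ben-Haim and Eldar (2010) compare with the oracle when the dimension is fixed and the noise vanishes. Our bounds are uniform in the dimension.

**Random dictionaries.** The closest work is Wu and Verdú (2012). They show that Gaussian matrices attain the threshold $\delta$, and they determine the weak-noise error for that ensemble. Donoho et al. (2013) attain $\delta$ efficiently with spatially coupled random matrices. Theorems 2 and 4 replace the choice of an ensemble by a spectral condition on a given matrix.

**Deterministic dictionaries.** Coherence-based guarantees for random supports reach sparsity of order $m/(\|W\|^2\log m)$ and need a logarithmic rate of decay of the coherence (Tropp, 2008; Candès and Plan, 2009; Bajwa et al., 2012). For unrestricted encoders and mean squared error, Theorem 5 removes both logarithms and gives the sharp constant $1$. Universality results for structured matrices concern convex estimators (Dudeja et al., 2024). A recent preprint (arXiv:2612.44452) shows that equiangular tight frames attain the Gaussian threshold of basis pursuit, which lies strictly below $\delta$.

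**Random subframes.** Haikin et al. (2017) observed that random subsets of structured tight frames follow Wachter's law. Kunisky (2023) proved this for coherence $m^{-1/2+o(1)}$. We verify his moment criterion under coherence $o(1)$.

**Erasures and errors.** Hązła et al. (2021) show that binary linear codes that correct random erasures also correct a smaller rate of random errors. Theorem 2 can be read as a real-valued analogue with no loss of rate. Hiding a set inside a random set is the idea behind the spread lemma (Alweiss et al., 2021), particularly its proof by planting (Mossel et al., 2022). We combine it with a count of continuous parameters.

## 5 Verification on Examples

We report no experiments. Instead we evaluate the theorems on the three types of matrix tested by Arpit et al., with $n/m\to\delta<1$. The statements about random matrices hold almost surely and use standard spectral limits (Bai and Silverstein, 2010).

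**Gaussian weights.** The Marchenko–Pastur law gives $p^*=\delta$ and $\tau_m\to\delta p/(\delta-p)$. This recovers the Gaussian case of Wu and Verdú. It holds equally for any centred i.i.d. entries with a finite fourth moment, scaled to variance $1/n$.

**Orthogonalized weights.** These also have $p^*=\delta$. Their noise sensitivity is that of Theorem 5, smaller than the Gaussian value by the factor $1-p$.

**Coherent weights.** With entries uniform on $[0,1]$ and normalized rows, the coherence tends to $3/4$, and Arpit et al. found that their encoder fails. Up to row scaling, this matrix is a rank-one perturbation of a centred i.i.d. matrix. Such a perturbation changes $d_\lambda$ by at most one, so again $p^*=\delta$. The failure is therefore due to the encoder.

Two further examples show sharpness. A direct sum of two equally large, white, incoherent dictionaries with ratios $\delta_1<\delta_2$ has $p^*=\delta_1=\lim 1/\|W\|^2$. Next, take $W=I$ and uniform $f$, and resample each coordinate with $h_j\le a$ from its law given $h_j\le a$. Then $\varepsilon\asymp a^3$ and $\mathbb E|S\triangle S'|\asymp am$, so the exponent $1/3$ for the support in Theorem 1 cannot be improved.

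## 6 Conclusion

We determined when a dictionary permits robust recovery of sparse signals with continuous amplitudes. 1) For every dictionary, the threshold equals the known-support threshold. 2) Under a spectral gap, the weak-noise error equals the known-support error. 3) Incoherence, unit rows and whitening give the largest possible threshold, although coherent dictionaries can attain it too.

Our encoders are not claimed to be efficient. We do not treat binary signals or the boundary case $p=p^*$, and we leave open whether $\eta=0$ is possible in Theorem 3.

# Appendix: Proofs

Logarithms are natural. We use the variational inequality
$$\mathbb E_P\Phi\le \mathrm{KL}(P\|P_0)+\log\mathbb E_{P_0}e^{\Phi}.\tag{1}$$

**Proof of Remark 1.** Fix a finite $\sqrt{\varepsilon m}$-net of $W^T[-1,1]^m$, and replace $x$ by a nearest net point $\tilde x$. Then $\|\tilde x-W^Th\|\le2\|e\|+\sqrt{\varepsilon m}$, so the new noise has energy at most $9\varepsilon m$. The maps from the net to $[-1,1]^m$ form a compact convex set. The error is continuous and convex in the map, and affine in the noise law. The minimax theorem (Fan, 1953) therefore lets us exchange the minimum and the supremum. ∎

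## A.1 The planting inequality

Call $(h,h',\Delta)$ a **competing triple** if:

- $h$ satisfies Assumption 1;
- $(h',h,-\Delta)$ has the same law as $(h,h',\Delta)$;
- $\Delta\in[-2,2]^m$ vanishes outside $S\cup S'$ and equals $h-h'$ on $S\triangle S'$.

Fix $\lambda$, and write $K=G/\lambda$ and $d=d_\lambda$. Put
$$D=\mathbb E\|\Delta\|^2,\qquad \xi=\mathbb E\,\Delta^TK\Delta,\qquad d_0=m\beta_\lambda .$$
For $t\ge0$ let $T_t=\{j\in S\setminus S':|h_j|>t\}$ and $T'_t=\{j\in S'\setminus S:|h'_j|>t\}$. Define
$$N(t)=\mathbb E|T_t|=\mathbb E|T'_t|,\qquad Q(t)=\mathbb E\!\!\sum_{j\in T'_0\setminus T'_t}\!\!(h'_j)^2,\qquad r(t)=\xi+(1+\|K\|)Q(t).$$
Note that $r(0)=\xi$ does not involve $\|K\|$.

**Lemma 1.** *There are $c,C>0$, depending only on $\rho$ and $F$, with the following property. For every competing triple, all $a\in(0,c]$, $0\le b_2\le b_1\le a$ and $\theta\in(0,1]$, and with $\ell=\log(1/a)$,*
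$$
\begin{aligned}
cD+\ell\Big[N(a)-\big(1-\tfrac\rho2\big)N(b_1)\Big]\le{}& C\ell\Big[d_0+\frac{r(b_2)}{a^2}+\theta^2N(b_2)\Big]\\
&+C\Big[\big(d_0+N(b_2)\big)\log\frac3\theta+\frac{r(b_1)+Q(a)}{a^2}\Big].
\end{aligned}\tag{2}
$$

**Proof.** For $V\subseteq[m]$, let $Z(V)\subseteq\mathbb R^V\subseteq\mathbb R^m$ be spanned by the eigenvectors of $K_V$ with eigenvalue below $1$. Its dimension is $d(V)$. Every $y$ supported on $V$ satisfies $\operatorname{dist}(y,Z(V))^2\le y^TKy$. By interlacing,
$$d(V)\le d(V\cup T)\le d(V)+|T\setminus V|.$$

*Step 1: planting.* Let $\omega_1,\dots,\omega_m$ be independent and uniform on $[0,1]$, independent of the triple. Set
$$U_1=S\cup\{j:\omega_j\le\rho/2\},\qquad U_2=S\cup\{j:\omega_j\le\rho\},\qquad V_i=U_i\cup T'_{b_i}.$$
Let $P$ be the law of $(h,V_1,V_2)$ and $P_0$ the law of $(h,U_1,U_2)$.

Condition on the triple. The two pairs of sets differ only at indices in $T'_{b_2}$. Such an index lies either in both $V_1$ and $V_2$, or in $V_2$ alone. Each of these states has probability $\rho/2$ for $(U_1,U_2)$. So the conditional likelihood ratio is at most $(2/\rho)^{|T'_{b_2}|}$. The conditional law of $(U_1,U_2)$ depends only on $h$, and convexity of relative entropy gives
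$$\mathrm{KL}(P\|P_0)\le N(b_2)\log(2/\rho).\tag{3}$$

Each index of $T'_{b_1}$ is already in $U_1$ with probability $\rho/2$. Hence
$$\mathbb E\,d(V_1)\le d_0+(1-\tfrac\rho2)N(b_1),\qquad \mathbb E\,d(V_2)\le d_0+N(b_2).\tag{4}$$

The part of $\Delta$ outside $V_i$ has expected squared norm at most $Q(b_i)$. Also,
$$\operatorname{dist}(\Delta,Z(V_i))^2\le\|\Delta_{V_i^c}\|^2+\Delta_{V_i}^TK\Delta_{V_i}\le2\Delta^TK\Delta+(1+2\|K\|)\|\Delta_{V_i^c}\|^2.$$
Therefore
$$\mathbb E\operatorname{dist}(\Delta,Z(V_i))^2\le2r(b_i).\tag{5}$$

*Step 2: a short description of $\Delta$.* Let $Y_1=Z(V_1)$ and $Y_2=Z(V_1)+Z(V_2)$, of dimensions $k_1=d(V_1)$ and $k_2\le2d(V_2)$. Fix orthonormal bases of these spaces as functions of $(V_1,V_2)$.

Obtain $v^{(1)}$ by projecting $\Delta$ onto $Y_1$ and rounding its coordinates in that basis toward zero to $a\mathbb Z$. Obtain $v^{(2)}$ by projecting $\Delta-v^{(1)}$ onto $Y_2$ and rounding toward zero to $\theta a\mathbb Z$. Put $v=v^{(1)}+v^{(2)}$. Then $\|v^{(1)}\|\le\|\Delta\|$, and (4) and (5) give
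$$\mathbb E\|v^{(2)}\|^2\le2r(b_1)+a^2\,\mathbb Ek_1,\qquad \mathbb E\|\Delta-v\|^2\le2r(b_2)+2\theta^2a^2\big(d_0+N(b_2)\big).\tag{6}$$

Put $\kappa=\rho^2/2$ and $\gamma^2=\kappa/128$. Give each pair of lattice points the length
$$\Lambda=\gamma^2\|v^{(1)}\|^2+k_1\log\frac3{\gamma a}+\frac{\|v^{(2)}\|^2}{a^2}+k_2\log\frac3\theta .$$
For $0<s\le1$ we have $\sum_{i\in\mathbb Z}e^{-s^2i^2}\le3/s$. So for each $(V_1,V_2)$, the weights $e^{-\Lambda}$ of all lattice pairs sum to at most one. For the pair chosen above, (4) and (6) give
$$\mathbb E\Lambda\le\gamma^2D+\ell\big[d_0+(1-\tfrac\rho2)N(b_1)\big]+C\Big[\big(d_0+N(b_2)\big)\log\frac3\theta+\frac{r(b_1)}{a^2}\Big].\tag{7}$$

*Step 3: a test under $P_0$.* Let $g(y)=\min(1,4y^2/a^2)$. Define $\varphi(y,0)=1-g(y)/2$ and, for $t\neq0$,
$$\varphi(y,t)=1+\frac\kappa4g(y)+\frac\kappa{4Fa}\mathbf 1\{|y|\ge a/2,\ |t-y|\le a/2\}.$$

Under $P_0$, condition on the two sets and on all coordinates of $h$ except $h_j$. If $j\notin U_1$, then $h_j=0$. If $j\in U_1$, Bayes' rule shows that $h_j=0$ with probability at least $\rho\cdot\rho/2=\kappa$, and its nonzero values still have density at most $F$. Since $g(y)=1$ whenever $|y|\ge a/2$, the conditional mean of $\varphi(y,h_j)$ is at most
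$$1-\tfrac\kappa2g(y)+\tfrac\kappa4g(y)+\tfrac\kappa4g(y)=1.$$

This bound persists when we condition only on the two sets and $h_1,\dots,h_{j-1}$. So $\prod_j\varphi(y_j,h_j)$ has conditional mean at most one for any vector $y$ determined by the two sets. It follows that $\mathbb E_{P_0}e^\Phi\le1$, where
$$e^{\Phi}=\sum_{\text{lattice pairs}}e^{-\Lambda}\prod_j\varphi\big(v^{(1)}_j+v^{(2)}_j,\,h_j\big).$$
Apply (1) and (3), and keep only the pair chosen in Step 2. This gives
$$\mathbb E\sum_j\log\varphi(v_j,h_j)\le\mathbb E\Lambda+N(b_2)\log(2/\rho).\tag{8}$$

*Step 4: a competitor scores highly.* Put $C_1=1+\log(4F/\kappa)$, and take $c$ small enough that $\ell\ge C_1$. We have three bounds.

- For $j\notin S$, $\log\varphi(v_j,h_j)\ge-g(v_j)$.
- For $j\in S$, $\log\varphi(v_j,h_j)\ge\kappa g(v_j)/8$.
- If $j\in T_a$ and $|\Delta_j-v_j|\le a/2$, then $\Delta_j=h_j$ and the indicator in $\varphi$ equals one. The second bound then improves by $\ell-C_1$.

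At most $4\|\Delta-v\|^2/a^2$ indices have $|\Delta_j-v_j|>a/2$. Thus
$$\sum_j\log\varphi(v_j,h_j)\ge\frac\kappa8\sum_jg(v_j)-2\sum_{j\notin S}g(v_j)+(\ell-C_1)\Big(|T_a|-\frac{4\|\Delta-v\|^2}{a^2}\Big).$$

To pass between $v$ and $\Delta$, use $g(y)\le2g(y')+8(y-y')^2/a^2$. We also have $g(\Delta_j)\ge\Delta_j^2/4$ and $\mathbb E\sum_{j\notin S}g(\Delta_j)\le N(a)+4Q(a)/a^2$. Hence
$$\mathbb E\sum_j\log\varphi(v_j,h_j)\ge\frac\kappa{64}D+\ell N(a)-C\Big[N(a)+\frac{Q(a)}{a^2}+\frac{\ell\,\mathbb E\|\Delta-v\|^2}{a^2}\Big].$$
Combine this with (6), (7) and (8). Since $N(a)\le N(b_2)$ and $\gamma^2=\kappa/128$, we obtain (2). ∎

**Lemma 2.** *Every competing triple satisfies*
$$D+N(0)\le C\big(d_0+m^{2/3}\xi^{1/3}\big),\qquad C=C(\rho,F).$$

**Proof.** Write $M=N(0)$, and take $b_1=b_2=0$ in (2). By Assumption 1,
$$Q(a)/a^2\le M-N(a)\le2Fam.$$
In particular, the bracket on the left of (2) is at least $\rho M/2-2Fam$.

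With $C$ as in (2), fix $\theta$ so that $C\theta^2\le\rho/8$. Then fix $a_0\le c$ so that $C\log(3/\theta)\le\frac\rho8\log(1/a_0)$. For $a\le a_0$, the terms in $M$ on the right of (2) are absorbed on the left. Dividing by $\ell$ gives
$$M\le C'\big(d_0+\xi/a^2+am\big).$$

If $\xi\le a_0^3m$, choose $a=(\xi/m)^{1/3}$, or let $a\to0$ if $\xi=0$. This gives the bound on $M$. Then (2) with $a=a_0$ gives $D\le C'(M+d_0+\xi)$, and the bound on $D$ follows. If $\xi>a_0^3m$, the lemma follows from $D+M\le5m$. ∎

**Lemma 3.** *If $\|K\|\le L$ and $\eta\in(0,1)$, every competing triple satisfies*
$$D\le C\big(d_0+m^{\eta}\xi^{1-\eta}\big),\qquad C=C(\rho,F,L,\eta).$$

**Proof.** We may assume $\xi\le m$. With $C$ as in (2), choose $A\ge1$ large, then $\theta$ small, then $a_0\le c$ small, so that each of
$$\frac{2C(1+L)}{\eta A^{2\eta}},\qquad 2C\theta^2A^2,\qquad \frac{C\,[\,2A^2\log(3/\theta)+2(2+L)/\eta\,]}{\log(1/a_0)}$$
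is at most $\rho/8$.

Let $\Psi=\sup_{0<t\le a_0}t^{2-2\eta}N(t)$. For $t\le a_0$,
$$Q(t)\le\int_0^t2sN(s)\,ds\le\Psi t^{2\eta}/\eta.\tag{9}$$
Pick $a\in(0,a_0]$ with $\Psi\le2a^{2-2\eta}N(a)$. Then
$$N(a/A)\le2A^2N(a),\qquad \frac{Q(a/A)}{a^2}\le\frac{2N(a)}{\eta A^{2\eta}},\qquad\frac{Q(a)}{a^2}\le\frac{2N(a)}\eta .$$

Apply (2) with $b_1=a$ and $b_2=a/A$. Its left side is at least $\rho\ell N(a)/2$. By our choice of constants, the multiples of $N(a)$ on the right sum to at most $3\rho\ell N(a)/8$. Hence $N(a)\le C'(d_0+\xi/a^2)$.

We also have $N(a)\le m$, and $\min(m,\xi/a^2)\le m^\eta(\xi/a^2)^{1-\eta}$. It follows that
$$\Psi\le C''\big(d_0+m^\eta\xi^{1-\eta}\big).$$
Finally, apply (2) with $a=b_1=b_2=a_0$ and $\theta=1$. Together with (9), it gives $D\le C'''(d_0+\xi+\Psi)$. ∎

## A.2 Proofs of Theorems 1 and 3

Swap $h$ and $h'$ according to an independent fair coin. This changes none of the quantities in the statements, and it makes $(h,h',h-h')$ a competing triple. We have $\xi=m\varepsilon/\lambda$ and $\mathbb E|S\triangle S'|=2N(0)$. Lemmas 2 and 3 now give the two inequalities.

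For the recovery risk, fix a noise law with $\mathbb E\|e\|^2\le\varepsilon m$. Let $h'$ be a conditionally independent copy of $h$ given $x$. Then $e'=x-W^Th'$ has the same law as $e$, so
$$\mathbb E\|W^T(h-h')\|^2=\mathbb E\|e'-e\|^2\le4\varepsilon m.$$
Since $\mathbb E\|h-h'\|^2=2\operatorname{mmse}(h\mid x)$, the bounds on $R$ follow. ∎

## A.3 Proof of Theorem 2

By interlacing, $\nu(p,\lambda)$ is nondecreasing in $p$. It is also nondecreasing in $\lambda$.

If $p<p^*$, choose $\rho\le1/2$ with $p+\rho<p^*$. Theorem 1 gives
$$\limsup_mR(W,\varepsilon)\le C\big[(\varepsilon/\lambda)^{1/3}+\nu(p+\rho,\lambda)\big].$$
Let $\varepsilon\to0$ and then $\lambda\to0$.

If $p>p^*$, there is $\gamma>0$ with $\nu(p,\lambda)>2\gamma$ for all $\lambda>0$. Take $\lambda=\sigma^2$. For infinitely many $m$, the event $d:=d_\lambda(S)\ge\gamma m$ has probability at least $\gamma$. Condition on such an $S$.

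Let $y$ and $y^\perp$ be the coordinates of the centred vector $h_S$ in $Z(S)$ and in its orthogonal complement in $\mathbb R^S$. Write $\mathrm{Ent}$ for differential entropy. Since $\operatorname{Cov}(h_S)\preceq I$,
$$\mathrm{Ent}(y\mid y^\perp)=\mathrm{Ent}(h_S)-\mathrm{Ent}(y^\perp)\ge-\tfrac m2\log(2\pi eF^2).$$
The contribution of $y$ to $x$ has energy at most $d\lambda$. So $I(y;x\mid y^\perp)\le d\lambda/(2\sigma^2)=d/2$. The Gaussian maximum entropy bound gives
$$\operatorname{mmse}(y\mid x,y^\perp)\ge\frac d{2\pi e}\exp\Big(\frac2d\,\mathrm{Ent}(y\mid x,y^\perp)\Big)\ge\frac{\gamma m}{2\pi e^2}(2\pi eF^2)^{-1/\gamma}.$$
Revealing $y^\perp$ can only reduce the error, and this bound does not depend on $\sigma$. Averaging over $S$ completes the proof. ∎

## A.4 Proof of Theorem 4

Choose $\rho\le\min(p'-p,1/2)$, so that $d_0=o(m)$. Write $e=\sigma z$, with $\sigma\le1/2$. Constants below do not depend on $m$ or $\sigma$.

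*Upper bound.* Let $J_S:\mathbb R^n\to\mathbb R^S$ be the pseudo-inverse of the restriction of $W^T$ to $\mathbb R^S$, keeping only the singular values that are at least $\sqrt\lambda$. Then $\|J_S\|^2\le1/\lambda$ and $\mathbb E\|J_Sz\|^2\le m\tau_m$. Also, $P_S=W^TJ_S$ is an orthogonal projection of rank $|S|-d(S)$.

Let $(h',z')$ be a conditionally independent copy of $(h,z)$ given $x$, and put
$$\Delta^0=(h+\sigma J_Sz)-(h'+\sigma J_{S'}z').$$
The vector $h'+\sigma J_{S'}z'$ is a randomized estimator based on $x$, and its error is $\sigma J_Sz-\Delta^0$. Hence
$$\sqrt{\operatorname{mmse}(h\mid x)}\le\sigma\sqrt{m\tau_m}+\sqrt{\mathbb E\|\Delta^0\|^2}.\tag{10}$$

Let $\bar P$ project onto the span of the rows in $S\cup S'$. The vector $W^T(h-h')=\sigma(z'-z)$ lies in this span. Therefore
$$W^T\Delta^0=\sigma(\bar P-P_{S'})z'-\sigma(\bar P-P_S)z.$$
Here $\bar P-P_S$ is a projection of rank at most $d(S)+|S'\setminus S|$.

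Define $\Delta$ by replacing the entries of $\Delta^0$ on $S\triangle S'$ by those of $h-h'$, and clipping the other entries to $[-2,2]$. Then $(h,h',\Delta)$ is a competing triple. The replacement removes $\sigma(J_Sz)_{S\setminus S'}$ and its symmetric counterpart. The clipping has expected squared size at most $C\sigma^4m$, because $(|t|-1)_+^2\le t^4$ and $|h_j-h'_j|\le 1$.

Let $B=B(S,S')$ be any matrix with $\|B\|\le1$. For fixed $B$ we have $\log\mathbb Ee^{\|Bz\|^2/4}\le\|B\|_F^2/2$. So (1) gives
$$\mathbb E\|Bz\|^2\le2\,\mathbb E\|B\|_F^2+4I(z;S,S').$$
Put $M=N(0)$. Since $z$ is independent of $S$,
$$I(z;S,S')\le H(S\triangle S')\le4M\log(1/\sigma)+2\sigma^2m,$$
where the last step bounds the entropy by the cross-entropy with i.i.d. Bernoulli$(\sigma^2)$ indicators.

Apply this with $B=\bar P-P_S$, and with $B$ equal to the rows of $\sqrt\lambda J_S$ indexed by $S\setminus S'$. Using symmetry and the boundedness of $\|W\|$, we get
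$$\xi+\mathbb E\|\Delta-\Delta^0\|^2\le C\sigma^2\big(M\log(1/\sigma)+\sigma^2m\big)+o(m).\tag{11}$$

Let $\mu=\limsup_mM/m$. Lemma 2 and (11) give $\mu^3\le C\sigma^2(\mu\log(1/\sigma)+\sigma^2)$, and so $\mu\le C\sigma\sqrt{\log(1/\sigma)}$. The right side of (11) is therefore at most $Cm\sigma^3\log^{3/2}(1/\sigma)+o(m)$. Lemma 3 with $\eta=1/30$ now yields
$$\limsup_m\tfrac1m\mathbb E\|\Delta^0\|^2\le C\sigma^{2.8}.$$
Since $\tau_m\le1/\lambda$, the upper bound follows from (10).

*Lower bound.* Reveal $S$. Also reveal extra Gaussian measurements that raise $G_S$ to the matrix $\Gamma$ with the same eigenvectors and eigenvalues $\max(\mu_i,\lambda)$. A sufficient statistic is then $h_S+w$, with $w\sim N(0,\sigma^2\Gamma^{-1})$. Its estimation error is
$$\sigma^2\operatorname{tr}\Gamma^{-1}-\mathbb E\big\|\mathbb E[w\mid h_S+w]\big\|^2.$$
By (1) applied to linear functions, the last term is at most $(2\sigma^2/\lambda)\,I(w;h_S+w)$. By subadditivity of entropy,
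$$I(w;h_S+w)=\mathrm{Ent}(h_S+w)-\mathrm{Ent}(h_S)\le m\big[\mathrm{Ent}\big(f*N(0,\sigma^2/\lambda)\big)-\mathrm{Ent}(f)\big].$$
As $\sigma\to0$, the smoothed densities converge to $f$ almost everywhere. They are uniformly bounded and have uniformly Gaussian tails, so the bracket tends to zero by dominated convergence. Therefore
$$\operatorname{mmse}(h\mid x)\ge\operatorname{mmse}(h\mid x,S)\ge m\sigma^2\big(\tau_m-o_\sigma(1)\big),$$
uniformly in $m$. ∎

## A.5 Proof of Theorem 5

Write $\|X\|_4^4=\sum_{i,j}X_{ij}^4$. We use three known facts.

**(a)** (Boucheron et al., 2005.) Let $Y$ be a function of independent Bernoulli variables, and let $Y^{(l)}$ be its value when the $l$-th variable is flipped. Then $\mathbb E(Y-\mathbb EY)^4\le C\,\mathbb E\big(\sum_l(Y-Y^{(l)})^2\big)^2$.

**(b)** (Kunisky, 2023, Theorem 1.5.) Let $A$ and $\Pi$ be random $m\times m$ orthogonal projections whose expected normalized traces tend to $p$ and $\delta$, with $0<p<\delta<1$. Suppose that $\mathbb E\operatorname{tr}\big[((A-pI)(\Pi-\delta I))^k\big]=o(m)$ for every $k\ge1$. Then the expected spectral distribution of $A\Pi A$ converges to Wachter's law. This law has mass $1-p$ at $0$, mass $(p+\delta-1)_+$ at $1$, and density
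$$\frac{\sqrt{(r_+-t)(t-r_-)}}{2\pi t(1-t)}\ \text{ on }[r_-,r_+],\qquad r_\pm=\Big(\sqrt{p(1-\delta)}\pm\sqrt{\delta(1-p)}\Big)^2.$$

**(c)** (Concentration on the orthogonal group; see Meckes, 2019.) A uniformly random projection $\Pi$ of any given rank in $\mathbb R^k$ satisfies $\mathbb E\big(u^T(\Pi-\mathbb E\Pi)v\big)^4\le C\|u\|^4\|v\|^4/k^2$.

**Lemma 4.** *Let $\Pi$ be a sequence of deterministic orthogonal projections with $\|\Pi-\delta I\|_4^4=o(m)$, where $0<p<\delta<1$. Let $A$ be the coordinate projection onto $S_p$. Then the conclusion of (b) holds. In particular, the expected number of eigenvalues of $\Pi_{S_p}$ below $r_-/2$ is $o(m)$.*

**Proof.** Put $B=\Pi-\delta I$, $H=A-pI$ and $X_k=B(HB)^k$. All these matrices have operator norm at most one. We show by induction that $\mathbb E\|X_k\|_4^4=o(m)$. The case $k=0$ is the hypothesis.

Flipping $A_{ll}$ changes $H$ by $\pm e_le_l^T$. Expanding the product gives
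$$\big|(X_k^{(l)}-X_k)_{ij}\big|\le C_k\sum_{s,t<k}|(X_s)_{il}|\,|(X_t)_{lj}|.\tag{12}$$
The entrywise square $X_t\circ X_t$ has row and column sums at most one, so its operator norm is at most one. By (a) and the induction hypothesis,
$$\mathbb E\|X_k-\mathbb EX_k\|_4^4\le C_k\sum_{s,t<k}\mathbb E\|(X_s\circ X_s)(X_t\circ X_t)\|_F^2\le C_k\sum_{s<k}\mathbb E\|X_s\|_4^4=o(m).$$

For the mean, $\mathbb EX_k=B\,\mathbb E[HX_{k-1}]$. Since $H_{ll}$ is centred,
$$\big|\mathbb E\,H_{ll}(X_{k-1})_{lj}\big|\le\mathbb E\big|(X_{k-1}^{(l)}-X_{k-1})_{lj}\big|.$$
By (12), followed by Cauchy–Schwarz,
$$\|\mathbb EX_k\|_4^4\le\|\mathbb EX_k\|_F^2\le C_k\sum_{s<k}\sum_l\mathbb E(X_s)_{ll}^2=o(m).$$
This completes the induction.

Finally, $|\operatorname{tr}B|\le m^{3/4}\|B\|_4$ and $|\operatorname{tr}(HX_k)|\le m^{3/4}\|X_k\|_4$. So the hypotheses of (b) hold. The mass $1-p$ at zero is accounted for by the coordinates outside $S_p$. ∎

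**Parts 1 and 2.** By increasing $L$ slightly, we may assume $L>1$. Put $\delta=1/L$ and let $p<\delta$. Unit rows, vanishing coherence and $\|G/L\|_F^2\le m$ give $\|G/L-\delta I\|_4^4=o(m)$. We now replace $G/L$ by a projection.

Let $q=\lfloor m^{1/8}\rfloor$. For $1\le t\le q$, let $Y_t$ be the spectral subspace of $G/L$ for the interval $((t-1)/q,\,t/q]$, and let $k_t$ be its dimension. Let $\Pi^{(t)}$ project onto a uniformly random subspace of $Y_t$ of dimension $\lfloor tk_t/q\rfloor$. Then $\Pi=\sum_t\Pi^{(t)}$ is an orthogonal projection, and
$$\|\mathbb E\Pi-G/L\|_4^4\le\|\mathbb E\Pi-G/L\|_F^2\le2m/q^2+2q=o(m).$$

The projections $u_i$ of the coordinate vectors onto $Y_t$ satisfy $\sum_i\|u_i\|^4\le k_t$. So (c) gives $\mathbb E\|\Pi^{(t)}-\mathbb E\Pi^{(t)}\|_4^4\le C$, and hence $\mathbb E\|\Pi-\mathbb E\Pi\|_4^4\le Cq^4=o(m)$. Fix a realization with $\|\Pi-\delta I\|_4^4=o(m)$. Lemma 4 applies to it.

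For $s\in(0,1)$, the terms $\Pi^{(t)}$ with $(t-1)/q<s$ have total rank at most $(s+1/q)m$. The sum of the other terms is at most $G/(sL)$ in the semidefinite order. By Lemma 4 and the min-max principle,
$$\nu\big(p,\;sLr_-/2\big)\le s.$$
Letting $s\to0$ proves part 1.

If the nonzero eigenvalues of $G$ are at least $s_0>0$, then $\Pi\preceq G/s_0$. So $\nu(p,s_0r_-/2)=0$ for every $p<1/L$, which proves part 2.

**Part 3.** Here $\Pi=\frac nmG$ is itself a projection, and it satisfies the hypothesis of Lemma 4 with $\delta=\lim n/m$. So the sequence is gapped at every $p<\delta$. Together with $p^*\le\delta$, this gives $p^*=\delta$.

The integral of $1/t$ against the nonzero part of Wachter's law equals $p(1-p)/(\delta-p)$. Since $G=\frac mn\Pi$, we conclude that $\tau_m\to\delta p(1-p)/(\delta-p)$. ∎
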